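# Monotonic Systems and the Extraction of Their Kernels Without Full Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The central theorem on monotonic systems identifies the kernel by means of a defining sequence. The usual construction of this sequence does the work of a sorting algorithm, and we show that most of that work can be avoided. Suppose that the weights of a system of $N$ elements are updated at a cost bounded in terms of the removed element and the current set, and that these bounds total at most $M$ for every order of removal. We find the kernel and a defining sequence in time $O(M\log\log N)$ by comparisons of weights, and in time $O(M)$ if the weights are integers that fit in a machine word. The algorithm is randomized and always correct. The time bounds hold in expectation and with high probability. The previous general comparison bound was $O(M+N\log N)$, so the gain concerns sparse systems. We also solve $k\le N$ constrained kernel problems together in time $O(M(\log k+\log\log N))$, plus the time to read the constraints. This is optimal for comparison algorithms when $M=O(N)$ and $k\ge\log N$.

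## 1 Problems of Structuring Large Sparse Data and the Cost of Extracting Kernels

A monotonic system assigns to each element of a set a weight that can only fall when other elements are removed. Its kernel is the largest subset whose least weight is as high as possible. The basic theorem is due to Mullat [14] and is Theorem 1 of Kuznecov, Muchnik and Shvartzer [11]. It says that the kernel is unique, contains all optimal sets, and is a final part of a so-called defining sequence. The proof in [11] is completed by constructing such a sequence, with a stated complexity of order $N^3$. The same paper shows that a chain of quasi-kernels solves the problem under constraints on size and on required elements.

The theory has since been extended to antimatroids [10], and it has reappeared as the theory of generalized cores [3] and of bottleneck subsets [6]. The standard general algorithm still removes an element of least weight again and again. Write $M$ for the total cost of updating the weights. For the sum of links in a matrix with $m$ nonzero entries, $M=O(N+m)$. Batagelj and Zaveršnik [3] select the elements with a heap, and with a Fibonacci heap [7] their method takes time $O(M+N\log N)$. This is the best general comparison bound known to us. On sparse data, choosing the elements thus costs more than updating their weights.

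Better bounds are known in two situations. The first is that of integer weights. For vertex degrees the time is linear [13]. For arbitrary one-word integers, priority queues give $O(M+N\log\log N)$ [17] or expected $O(M\sqrt{\log\log N})$ [9, 18]. Linear time follows for very long words [1, 18], and by bucketing for words of $O(\log N)$ bits. We know of no linear bound for the word lengths in between.

In the second situation, the optimal value belongs to a short list given in advance, such as the list of edge weights in a bottleneck path problem. The method of Gabow and Tarjan [8], developed further in [2, 5], then has at most an iterated-logarithm overhead. We do not improve on it there. A general monotonic system has no such list: even a sum of $d$ links can take $2^d$ values, and the relevant ones appear only during the removals.

We treat this general case and obtain time $O(M\log\log N)$ with comparisons, and $O(M)$ for one-word integers of any word length. For $M=O(N)$, the overhead of a comparison algorithm drops from $\log N$ to $\log\log N$. The method groups the weights by the time at which they appear. Each group proposes thresholds that would skip many quasi-kernels at once, and each proposal is tried under a random limit on the work.

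Several ingredients are borrowed. The procedure LAYER comes from [11], and the use of blocks of thresholds in place of a sorted order comes from [8]. The grouping is the logarithmic method of Bentley and Saxe [4]. Regular sampling of sorted lists is used as in [15], and the work limits are related to restart strategies [12]. The contribution here is to combine them so that the abandoned work is linear in $M$, although new weights keep appearing.

Section 2 fixes the model and states the main theorem and a lower bound. Section 3 shows that a coarse version of the chain of quasi-kernels is enough for exact answers. Section 4 constructs that coarse version and completes the proof.

## 2 Extremal Subsystems and the Cost of a Monotonic System

Let $W$ be a set of $N\ge4$ elements. Logarithms are to base 2. A monotonic system $\langle W,\pi\rangle$ has real weights $\pi(i,H)$, $i\in H\subseteq W$, with

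$$\pi(i,H)\le\pi(i,H')\qquad\text{for } i\in H\subseteq H'. \tag{1}$$

These are the $\ominus$-monotonic systems of [11]. All results transfer to $\oplus$-monotonic systems by a change of sign. Put

$$F(H)=\min_{i\in H}\pi(i,H),\qquad F(\emptyset)=+\infty. \tag{2}$$

*Definition:* A *request* is a pair $(n,T)$ with $0\le n<N$ and $T\subseteq W$. A set $H$ is *admissible* if $|H|>n$ and $T\subseteq H$. The *answer* is the admissible set that maximizes $F$ and contains every admissible maximizer. The answer to $(0,\emptyset)$ is the *kernel* $G$.

That answers exist is the content of Theorems 1, 11 and 12 of [11]. A short proof is recalled in Lemma 1.

*Definition:* The *tails* of an ordering $\langle\alpha_1,\dots,\alpha_N\rangle$ of $W$ are the sets $H_r=\{\alpha_r,\dots,\alpha_N\}$. The ordering is a *defining sequence* if $G$ is a tail and $\pi(\alpha_r,H_r)<F(G)$ for all $\alpha_r\notin G$.

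This is the definition of [11, Section 2], with the chain consisting of $W$ and $G$.

We assume that the system is given by a deterministic program for a random access machine. The program keeps a current set $H$ and the array of its weights. It is initialized with $H=W$ in $c_0$ steps. Its operation REMOVE$(i)$ deletes $i$ from $H$, updates the array, and reports a list of pairs (element, current weight) that includes all changed weights. This takes at most $c(i,H)$ steps, however $H$ was reached.

*Definition:* The system has *cost* $M$ if, for every ordering of $W$,

$$c_0+\sum_{r=1}^N c(\alpha_r,H_r)\le M. \tag{3}$$

The number $M$ is given to the algorithm. Writing or reporting a weight takes a step. Hence $M\ge N$, and along any ordering there are at most $M$ initial and reported weights in all.

A *comparison algorithm* only copies and compares weights, apart from what the given program does. A *word RAM* has the usual arithmetic and bit operations, including multiplication, on words of $w\ge\log M$ bits.

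**Theorem 1** *Let a monotonic system of cost $M$ be given with $k\le N$ requests, one of which is $(0,\emptyset)$. Let $S$ be the total size of their sets $T$. There is a randomized algorithm that always returns a defining sequence in which every answer is a tail, together with the starting position and the value of $F$ for each answer. Its expected running time is*

*a) $O(M(\log k+\log\log N)+S)$ as a comparison algorithm;*

*b) $O(M(1+\log k/\log w)+S)$ on a word RAM, if all weights are one-word integers.*

*For every $\gamma\ge1$, the running time is at most $\gamma$ times the stated bound with probability at least $1-M^{-\gamma}$. In particular, the kernel is found in time $O(M\log\log N)$ and $O(M)$, respectively.*

**Theorem 2** *For $2\le k\le N$, every always-correct randomized comparison algorithm needs $\Omega(N\log k)$ expected comparisons on some system of cost $O(N)$ with at most $k$ requests, all having $T=\emptyset$.*

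Theorem 1 is proved in Sections 3 and 4. Theorem 2 is the usual counting bound for multiple selection. It shows that part a) is optimal for $M=O(N)$ and $k\ge\log N$, and that the whole chain of quasi-kernels cannot be found within the time obtained for the kernel.

*Proof of Theorem 2:* Let $\pi(i,H)=x_i$, where the $x_i$ are distinct. The answer to $(n,\emptyset)$ consists of the $n+1$ elements with the largest $x_i$. Put $q=\lfloor N/k\rfloor$ and take $n=0$ and $n=q-1,2q-1,\dots,(k-1)q-1$. The answers determine a partition of $W$ into $k$ ordered classes of fixed sizes, each at least $q$. There are at least $(k!)^q$ such partitions, all equally likely when the order of the $x_i$ is random. Every correct decision tree therefore has average depth at least $q\log k!=\Omega(N\log k)$. Averaging over the algorithm's random choices gives the claim. ∎

**Corollary 1** *Suppose that $\pi$ has one of the following forms:*

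- *$\pi(i,H)=\sum_{j\in H}\rho_{ij}$, for a nonnegative matrix given by its $m$ nonzero entries;*
- *$\pi(i,H)$ is the total weight of the hyperedges $e$ with $i\in e\subseteq H$, in a hypergraph with nonnegative weights and $\sum_e|e|=m$.*

*Then the kernel can be found in expected time $O((N+m)\log\log N)$, with exact additions, subtractions and comparisons of weights at unit cost. If the data are integers whose sum fits in a word, expected time $O(N+m)$ suffices on a word RAM.*

*Proof:* In the first case, a removal subtracts one column of the matrix. In the second, it scans the hyperedges through the removed element and subtracts the weight of each one still contained in $H$ from the weights of its members. Along any ordering, each hyperedge is subtracted once. In both cases $M=O(N+m)$. ∎

## 3 General Properties of Quasi-Kernels and Coarse Sequences

Lemmas 1 and 2 restate facts from [11, 14] in the form needed here.

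By (1), $F(H\cup H')\ge\min\{F(H),F(H')\}$. So for every $\tau<+\infty$ there is a largest set $C(\tau)$, possibly empty, with $F(C(\tau))>\tau$. It contains every set $H$ with $F(H)>\tau$, and it shrinks as $\tau$ grows. Put $\epsilon_0=-\infty$ and define

$$\Gamma_j=C(\epsilon_{j-1}),\qquad \epsilon_j=F(\Gamma_j),\qquad j=1,2,\dots, \tag{4}$$

until the empty set appears. Since $\epsilon_j>\epsilon_{j-1}$, we obtain a strictly decreasing chain $W=\Gamma_1\supset\dots\supset\Gamma_p\supset\Gamma_{p+1}=\emptyset$. The sets $\Gamma_1,\dots,\Gamma_p$ are the *quasi-kernels*.

**Lemma 1** *If $\epsilon_{j-1}\le\tau<\epsilon_j$, then $C(\tau)=\Gamma_j$. The answer to a request is the smallest admissible quasi-kernel. In particular, $G=\Gamma_p$.*

*Proof:* The inequality $\tau\ge\epsilon_{j-1}$ gives $C(\tau)\subseteq\Gamma_j$, and $F(\Gamma_j)>\tau$ gives the reverse inclusion.

Let $\Gamma_h$ be the smallest admissible quasi-kernel, which exists because $W$ is admissible. For an admissible $H$, choose $j$ with $\epsilon_{j-1}<F(H)\le\epsilon_j$. Then $H\subseteq\Gamma_j$, so $\Gamma_j$ is admissible and $j\le h$. Thus $F(H)\le\epsilon_h$. Equality forces $j=h$ and $H\subseteq\Gamma_h$. ∎

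**Lemma 2** *a) Let $H\supseteq C(\tau)$. An element with $\pi(i,H)\le\tau$ lies outside $C(\tau)$. If there is no such element, then $H=C(\tau)$.*

*b) Start from $\Gamma_h$ and repeatedly remove an element of least weight. The process passes through $\Gamma_{h+1},\dots,\Gamma_{p+1}$. These are exactly the later sets at which $F$ exceeds all its earlier values in the process.*

*Proof:* Each $i\in C(\tau)$ has $\pi(i,H)\ge\pi(i,C(\tau))>\tau$. If all weights in $H$ exceed $\tau$, then $H\subseteq C(\tau)$. This proves a).

Apply a) with $\tau=\epsilon_h$. The process starts with $F=\epsilon_h$. Until it reaches $\Gamma_{h+1}$, it has $F\le\epsilon_h$ and removes only elements outside $\Gamma_{h+1}$. At $\Gamma_{h+1}$ the value rises to $\epsilon_{h+1}$. Induction gives b). ∎

*Definition:* A *$B$-coarse sequence* is an ordering of $W$ cut into nonempty consecutive segments, with the following properties.

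1. The tail beginning at each segment is a quasi-kernel. Thus each segment has the form $\Gamma_h\setminus\Gamma_j$ with $h<j$.
2. Every element $\alpha_r$ of this segment has $\pi(\alpha_r,H_r)<\epsilon_j$.
3. Each segment is labelled *exact* or *rough*. An exact segment has $j=h+1$ and comes with the value $\epsilon_h$. A rough segment has at most $B$ elements.

**Theorem 3** *From a $B$-coarse sequence, a deterministic comparison algorithm obtains the output of Theorem 1 in time $O(M+kB\log N+S)$.*

*Proof:* For a request $(n,T)$, let $r^*$ be the minimum of $N-n$ and the positions of the elements of $T$. The tail $H_r$ is admissible exactly when $r\le r^*$. If position $r^*$ lies in the segment $\Gamma_h\setminus\Gamma_j$, then $\Gamma_h$ is admissible and $\Gamma_j$ is not. Select this segment if it is rough. Over all requests, the selected segments contain at most $kB$ elements.

Restart the program and remove the elements in the given order, with one change: inside a selected segment, always remove its remaining element of least weight. By Lemma 2, the elements of least weight in the whole current set lie in this segment. The same lemma shows how to cut the segment into exact segments and gives their values. Property 2 holds for the new segments.

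To choose the elements we use a Fibonacci heap [7], which has constant amortized time for insertion and key decrease, and $O(\log N)$ for deleting the minimum. The pass takes time $O(M+kB\log N)$.

Now recompute each $r^*$. It stays within its former segment, so it lies in an exact segment $\Gamma_h\setminus\Gamma_{h+1}$ of the new sequence. By Lemma 1 the answer is $\Gamma_h$. With tables of positions and segments, handling all requests takes time $O(N+S)$.

The request $(0,\emptyset)$ ensures that a segment begins at $G$. By property 2, all earlier elements are removed with weight less than $\epsilon_p=F(G)$. So the new ordering is a defining sequence. ∎

## 4 Algorithms for Constructing a Coarse Sequence

Let $\ell$ be the least power of two with $2^\ell>M$, so that $\log M<\ell\le2\log M$. Put

$$P=k\ell^{10},\qquad D=P/\ell^2,\qquad B=M/(k\ell). \tag{5}$$

The algorithm keeps a threshold $\lambda$, initially $-\infty$, and a current set $H$, initially $W$. It also stores *records* $(i,v)$, where $v$ is a present or former weight of $i$. Outdated records are never discarded. Between iterations the following invariant holds:

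$$H=C(\lambda),\quad\text{and the record }(i,\pi(i,H))\text{ is stored for each }i\in H. \tag{6}$$

By (1), every stored record $(i,v)$ with $i\in H$ has $v\ge\pi(i,H)$. A record is *spent* if $v\le\lambda$.

Records are kept in *runs*, each sorted by value and each with a pointer to its first unspent record. One run is *open* and is a linked list. The others are *closed* and are arrays of exactly $P$ records. A binary heap holds the closed runs that have unspent records, keyed by their least unspent values.

If there are $R$ closed runs, they are divided into *groups* of consecutive runs according to the binary expansion of $R$, with the oldest runs in the largest group. The *size* of a group is its number of runs. At any moment the sizes are distinct powers of two.

**Procedure STORE$(i,v)$**, for $v>\lambda$. Insert the record into its place in the open run and adjust the pointer. If the run now has $P$ records, close it, put it in the heap, and open an empty run.

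Closing a run creates exactly one new group, which absorbs all smaller groups. Let its size be $u$. From each of its runs take the records in positions $\ell^2,2\ell^2,\dots,P$, spent or not. Sort these $uD$ samples. The values of the samples of ranks $u,2u,\dots,Du$ are the *marks* of the group, with equal marks identified. The last mark is the largest value in the group.

The algorithm will store only the initial weights and weights reported along one ordering of $W$, so it stores at most $M$ records. Consequently at most $\ell$ sizes occur, each size satisfies $u\le M/P$, and at most $M/(uP)$ groups of size $u$ are ever created. Summing over all groups ever created gives

$$\sum_{\text{groups}}uD\le \ell\cdot\frac{MD}{P}=\frac M\ell. \tag{7}$$

**Lemma 3** *A group of size $u$ has fewer than $2u\ell^2$ records strictly between two consecutive marks, and fewer than $2u\ell^2$ strictly below its first mark. Apart from finding the places of new records in the open run, all calls of STORE take time $O(M)$.*

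*Proof:* Such an interval contains at most $u-1$ samples. A run with $y$ samples in the interval has fewer than $(y+1)\ell^2$ records in it. Summing over the $u$ runs gives the first statement.

Closing a run takes time $O(P)$. Computing the marks of a group takes time $O(uD\ell)$, which totals $O(M)$ by (7). ∎

**Procedure LAYER$(\tau)$**, where $\tau$ is the value of an unspent record. To *flag* an element means to push it on a stack, unless it has been flagged before.

1. While the least key in the heap is at most $\tau$, *visit* the corresponding run: take it out, move its pointer past all records of value at most $\tau$, and put it back if records remain. Move the pointer of the open run in the same way. Flag the element of each record passed.
2. While the stack is not empty, pop an element and apply REMOVE to it. For each reported pair $(i,v)$, flag $i$ if $v\le\tau$, and otherwise put the pair on a waiting list.
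3. Set $\lambda=\tau$.

**Lemma 4** *If (6) holds, then LAYER$(\tau)$ ends with $H=C(\tau)$, and every removed element has weight at most $\tau$ when removed. Storing the waiting list restores (6). If the call passes $x$ records and visits $y$ closed runs, and the bounds $c(i,H)$ of its removals sum to $c$, then $y\le x$ and the call takes $O(x+\ell y+c)$ steps.*

*Proof:* A flagged element has weight at most $\tau$ from the moment it is flagged. By Lemma 2, no element of $C(\tau)$ is removed.

Consider an element that remains. If it was never reported during the call, its record from (6) is still accurate and was not passed. Otherwise, its last report went on the waiting list. In both cases its weight exceeds $\tau$, so $H=C(\tau)$ by Lemma 2. In both cases an accurate record is either stored or waiting.

Each visit passes at least one record and uses $O(\ell)$ steps in the heap. Since $x\ge1$, all other work is $O(x+c)$. ∎

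A call of LAYER can be stopped after any number of steps and undone, even in the middle of REMOVE. It suffices to log the old contents of every overwritten memory cell. This changes running times by a constant factor.

The *next mark* of a group is its least mark greater than $\lambda$. The algorithm may declare a mark of a group *blocked*; the marks of a new group are all unblocked. A group is *ready* if it has a next mark and that mark is not blocked.

**Algorithm A.** Store the $N$ initial weights. While $H\ne\emptyset$, do one of the following.

1. *Attempt.* If some group is ready, take the largest ready group. Let $u$ be its size and $\tau$ its next mark. Toss a fair coin until it shows tails or has shown $z=2\log\ell$ heads, and let $Z$ be the number of heads. Run LAYER$(\tau)$ for at most
$$b=u\ell^5\,4^Z \tag{8}$$
steps. If the call finishes, *accept* it. Otherwise the attempt *fails*: undo the call and block the mark.
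2. *Plain step.* If no group is ready, let $\tau$ be the least unspent value. Run LAYER$(\tau)$ to its end and accept it.

After an accepted call, store its waiting list. The elements it removed, if any, form the next segment of the output, in order of removal. The segment is labelled rough for an attempt and exact for a plain step.

Since $4^z=\ell^4$ and $u\le M/P$, the limit (8) satisfies

$$u\ell^5\le b\le u\ell^9\le B. \tag{9}$$

**Lemma 5** *For all outcomes of the coins, Algorithm A stops and returns a $B$-coarse sequence.*

*Proof:* Lemma 4 preserves (6), so an unspent record exists while $H\ne\emptyset$. Each accepted call spends a record, and each failure blocks a new mark. Hence the algorithm stops.

Properties 1 and 2 follow from Lemmas 1 and 4. An accepted attempt removes at most $B$ elements, by (9). A plain step from $H=\Gamma_h$ has $\lambda<\tau\le\epsilon_h$, by (6). It removes nothing if $\tau<\epsilon_h$, and it leads to $\Gamma_{h+1}$ if $\tau=\epsilon_h$. This gives property 3. ∎

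The *length* $\mu$ of an attempt is the number of steps its call would take without a limit. It is determined before the coins for that attempt are tossed, and the attempt fails exactly when $b<\mu$. The next two lemmas hold for all outcomes of the coins.

**Lemma 6** *For each size $u$ and each $t>0$, the number of failed attempts of length greater than $t$ made by groups of size $u$ is at most*

$$\frac{M}{uP}+O\!\left(\frac{M\ell}{t}\right). \tag{10}$$

*Proof:* Set aside the last failed attempt of each group of size $u$. This accounts for the first term. List the other failed attempts of these groups in order of time, and let the $s$-th be made at threshold $\lambda_s$ with mark $\tau_s$.

The group that makes the $s$-th attempt makes another attempt later. Since $\tau_s$ is blocked, it can do so only after the threshold has reached $\tau_s$. No other group of size $u$ exists in the meantime. Therefore

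$$\lambda_1<\tau_1\le\lambda_2<\tau_2\le\cdots. \tag{11}$$

Without a limit, the $s$-th call would start from $C(\lambda_s)$ and remove $C(\lambda_s)\setminus C(\tau_s)$ in some order. By (11), we can join all these orders into one ordering of $W$, filling the gaps between them arbitrarily. Each of their removals then takes place from the same set as in its call. By (3), their bounds $c(i,H)$ sum to at most $M$.

The records that the $s$-th call would pass are stored records with values in $(\lambda_s,\tau_s]$. These intervals are disjoint, so all the calls together would pass at most $M$ records. By Lemma 4, the lengths of the listed attempts sum to $O(M\ell)$. Only $O(M\ell/t)$ of them can exceed $t$. ∎

**Lemma 7** *The accepted calls make $O(M/\ell)$ visits and take $O(M)$ steps in total.*

*Proof:* Consider a visit, in an accepted call LAYER$(\tau)$, to a run of a group of size $u$. At the start of the call this group has an unspent record, so it has a next mark $\sigma$. There are three cases.

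*Case 1: $\tau\ge\sigma$.* The call visits at most $u$ runs of the group, and $\sigma$ is never again its next mark. By (7), there are at most $M/\ell$ such visits in all.

*Case 2: $\tau<\sigma$ and $\sigma$ is not blocked.* The group is ready but was not chosen. So the call is an attempt by a larger group, of size $u'$ say. The groups smaller than that one contain fewer than $u'$ runs altogether. Charge these visits to the attempted mark. Each mark is attempted at most once, so (7) again bounds the total by $M/\ell$.

*Case 3: $\tau<\sigma$ and $\sigma$ is blocked.* The visit spends a record of the group that lies strictly below $\sigma$ and strictly above the preceding mark, if there is one. By Lemma 3, each blocked mark accounts for fewer than $2u\ell^2$ such visits. Each blocked mark comes from a failed attempt, whose length exceeds $u\ell^5$ by (9). By Lemma 6, the number of these visits is at most

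$$\sum_u 2u\ell^2\left(\frac M{uP}+O\!\left(\frac{M\ell}{u\ell^5}\right)\right)=O(M/\ell),$$

since the sum has at most $\ell$ terms.

Finally, the accepted calls pass each stored record at most once, and their removals form one ordering of $W$. Lemma 4 and (3) give the bound on the steps. ∎

It remains to bound the work that is undone. The distribution in (8) makes the expected loss of an attempt comparable to its expected useful work, unless the attempt is too long ever to succeed.

**Lemma 8** *The failed attempts take $O(M)$ steps in expectation. For each $\gamma\ge1$, they take $O(\gamma M)$ steps with probability at least $1-M^{-\gamma}$.*

*Proof:* Consider an attempt of length $\mu$ by a group of size $u$, and put $b_0=u\ell^5$. Call the attempt *hopeless* if $\mu>u\ell^9$. Define its loss $X$ to be $b$ if it fails and $0$ otherwise. Define its credit by

$$Y=\begin{cases}\mu&\text{if it is accepted,}\\ u\ell^7&\text{if it is hopeless,}\\ 0&\text{otherwise.}\end{cases}$$

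By (9), $0\le X,Y\le B$. We claim that, conditionally on everything before the attempt,

$$\mathbf E X\le2\,\mathbf E Y. \tag{12}$$

We have $\Pr[Z=y]=2^{-y-1}$ for $y<z$, and $\Pr[Z\ge s]=2^{-s}$ for $s\le z$. If $\mu\le b_0$, then $X=0$. If $b_04^{s-1}<\mu\le b_04^s$ with $1\le s\le z$, then

$$\mathbf E X=\sum_{y<s}2^{-y-1}b_04^y<b_02^{s-1},\qquad \mathbf E Y=2^{-s}\mu>b_02^{s-2}.$$

If the attempt is hopeless, then

$$\mathbf E X=\sum_{y<z}2^{-y-1}b_04^y+2^{-z}b_04^z<2b_02^z=2u\ell^7=2Y.$$

This proves (12).

The credits of accepted attempts total $O(M)$ by Lemma 7. Hopeless attempts always fail, so by Lemma 6 their credits total at most

$$\sum_u u\ell^7\left(\frac M{uP}+O\!\left(\frac{M\ell}{u\ell^9}\right)\right)=O(M).$$

Thus $\sum Y=O(M)$ for all outcomes of the coins. By (7) there are at most $M$ attempts, and we pad their list to a fixed length with terms $X=Y=0$. Summing (12) gives $\mathbf E\sum X=O(M)$.

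For the second statement put $\theta=1/(8B)$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence

$$e^{\theta(X-8Y)}\le(1+2\theta X)(1-4\theta Y)\le1+2\theta(X-2Y).$$

By (12), the conditional expectation of the left side is at most 1. Conditioning on the attempts one after another gives $\mathbf E\,e^{\theta(\sum X-8\sum Y)}\le1$. By Markov's inequality,

$$\Pr\Big[\sum X>8\sum Y+8\gamma M\Big]\le e^{-\gamma M/B}=e^{-\gamma k\ell}\le M^{-\gamma}.$$

Since $\sum Y=O(M)$, the lemma follows. ∎

**Theorem 4** *Algorithm A constructs a $B$-coarse sequence with at most $M$ insertions into sorted lists of length at most $P$. All its other work takes time $O(M)$ in expectation and, for each $\gamma\ge1$, time $O(\gamma M)$ with probability at least $1-M^{-\gamma}$.*

*Proof:* Lemmas 3, 5, 7 and 8 cover everything except the choice of the next action.

The least unspent value is read in constant time from the heap and the open run. Each group keeps a pointer to its next mark, and by (7) these pointers advance at most $M/\ell$ times in total.

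Marks are values of records in closed runs. So the next marks and the set of ready groups can change only after a failed attempt, after an accepted call that makes a visit, or when a run is closed. Only at these moments do we scan the at most $\ell$ groups to update the pointers and find the largest ready group.

Each scan costs $O(\ell)$ apart from pointer advances, and so do the coin tosses of an attempt. An accepted attempt always makes a visit. These costs can therefore be charged to the $O(M/\ell)$ visits in accepted calls, to the at most $M/P$ closed runs, or to failed attempts, each of which has used at least $\ell^5$ steps. ∎

*Proof of Theorem 1:* If $M\ge N^2$, repeatedly remove an element of least weight, found by scanning. By Lemma 2 this gives, in time $O(M)$, a sequence with only exact segments, and Theorem 3 applies with $B=0$.

Otherwise $\ell=O(\log N)$. Run Algorithm A and apply Theorem 3, which takes time $O(M+S)$ because $kB\log N\le M$. By Theorem 4, it remains only to implement insertion into the open run. These insertions happen outside LAYER and are never undone. We break ties between equal values by the serial numbers of the records.

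For a), keep a balanced search tree on the open run. An insertion takes time $O(\log P)=O(\log k+\log\log N)$.

For b), we use the theorem of Pătraşcu and Thorup [16]: on a word RAM, a set of $n$ one-word integers can be maintained in linear space, with insertion and predecessor search in time $O(1+\log n/\log w)$. A value followed by its serial number occupies $O(1)$ words, and operations on such longer words are simulated with constant overhead. The predecessor's serial number gives the place in the linked list. Since $\ell\le2w$, an insertion takes time $O(1+\log P/\log w)=O(1+\log k/\log w)$. ∎

The result is asymptotic: the exponent in (5) has not been optimized, and no practical speed-up is claimed. We have not determined whether the factor $\log\log N$ is necessary for a comparison algorithm that seeks only the kernel, or whether the bounds can be attained without randomization.
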